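# A Counting Proof for Optimal (0,1)-Matrix Completion under Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Chen, You, and Qiu studied two (0,1)-matrix completion problems whose objectives are ordered by majorization. They showed that the optimal objective value of each problem is unique up to rearrangement, that a peak-shaving or valley-filling algorithm finds one in linear time, and that every optimal value can be found this way. We derive all of these statements from one count: subtracting a row lowers the total excess of a vector over a threshold by the size of an intersection of two sets, and peak shaving makes the two sets nested. The proof needs neither the Fulkerson–Ryser lemma, nor matrix interchanges, nor the Gale–Ryser theorem. It also gives an explicit tie-breaking rule that reaches any prescribed optimal value.

## I. Introduction

Gale [1] and Ryser [2] determined when a (0,1)-matrix with given row and column sums exists. Motivated by electric vehicle charging, Mo, Chen, You, and Qiu [3] fixed the row sums and asked for column sums that leave a supply profile, or make a load profile, as flat as possible under majorization.

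Two profiles need not be comparable, so a flattest one might fail to exist. The main result of [3] is that it does exist and that a greedy algorithm finds it. The proof there follows the sums of the $k$ largest elements of a vector. These sums are awkward to update, because subtracting a row can change which elements are largest.

We follow instead the excess $E_t(\mathbf x)=\sum_j\max\{x_j-t,0\}$, which does not depend on the order of the elements. If $\mathbf y$ is obtained from an integer vector $\mathbf x$ by subtracting one in $r$ positions, then

$$E_t(\mathbf y)\ \ge\ \max\{E_t(\mathbf x)-r,\ E_{t+1}(\mathbf x)\}\qquad\text{for all }t\in\mathbb Z,$$

with equality when the positions hold the $r$ largest elements. The right side is nondecreasing in the excesses of $\mathbf x$. Hence peak shaving keeps every excess as small as possible after every row, and optimality follows.

The contributions of this note are as follows.

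▷ We prove the essential uniqueness of the optimal objective values (Section IV) and the optimality of both algorithms (Section V) by a single induction.

▷ We show that a prescribed optimal value is reached by using that value itself to break ties (Section V). This sharpens [3, Theorem 4].

▷ We solve the above recursion and recover the Gale–Ryser theorem as a consequence (Section VI).

Section II reviews earlier work, and Section III states the problems. Theorems 1–4 are numbered as in the arXiv version of [3]. All proofs are in the Appendix. The only outside result they use is linear-time selection, and only for the running time.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$ and $\underline n=\{1,\dots,n\}$. The indicator vector of $S\subseteq\underline n$ is $\mathbf 1_S$. The elements of $\mathbf x$ in nonincreasing order are $x_{[1]}\ge\dots\ge x_{[n]}$, and they form the vector $\mathbf x^\downarrow$. Inequalities between vectors are elementwise.

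## II. Related Works and Preliminaries

### A. (0,1)-Matrix Completion

Filling a matrix one line at a time, on the largest remaining sums, goes back to Ryser. The closest work to ours is [3], from which we take the problems, the algorithms, and the plan of inducting on the rows. Its key lemma is an iterated form of a lemma of Fulkerson and Ryser [4] on subtracting unit vectors from a majorized pair. Miller [5, Theorem 2.5] gave a short proof of the latter using almost concave sequences.

Related greedy rules appear in energy systems. Nayyar et al. [6] use one to serve loads of prescribed durations. Cruise and Zachary [7, Theorem 4] prove the optimality of successive peak shaving for divisible energy. Evans, Tindemans, and Angeli [8] assess storage fleets through the energy demanded above each power level, a continuous relative of the excess.

### B. Least Majorized Elements

The integer points of an integral base polyhedron always contain a least majorized element; see Tamir [9] and Frank and Murota [10, Theorem 2.4]. This gives another route to essential uniqueness. Frank and Murota also study the total excess and give a min–max formula for it [10, Section 4.7].

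Testing majorization by excesses is a classical idea of Hardy, Littlewood, and Pólya; see [11, Section 4.B]. What we add is the use of the one-row recursion and the tie-breaking argument built on it.

### C. Majorization

**Definition 1.** For $\mathbf x,\mathbf y\in\mathbb Z^n$, we write $\mathbf x\prec\mathbf y$ if $\sum_{j\le k}x_{[j]}\le\sum_{j\le k}y_{[j]}$ for all $k\in\underline n$, with equality for $k=n$. We write $\mathbf x\sim\mathbf y$ if both $\mathbf x\prec\mathbf y$ and $\mathbf y\prec\mathbf x$, that is, if $\mathbf x^\downarrow=\mathbf y^\downarrow$.

Subtracting the partial sums from the common total shows that

$$\mathbf x\prec\mathbf y\quad\Longrightarrow\quad-\mathbf x\prec-\mathbf y\ \text{ and }\ x_{[n]}\ge y_{[n]}.\tag{1}$$

An element $\mathbf v$ of a set $\mathcal V$ is *minimal* if every $\mathbf w\in\mathcal V$ with $\mathbf w\prec\mathbf v$ satisfies $\mathbf w\sim\mathbf v$. It is *least* if $\mathbf v\prec\mathbf w$ for all $\mathbf w\in\mathcal V$.

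**Definition 2.** For $\mathbf x\in\mathbb Z^n$ and $t\in\mathbb Z$, the *upper set* and the *excess* of $\mathbf x$ at $t$ are

$$U_t(\mathbf x)=\{j\mid x_j>t\},\qquad E_t(\mathbf x)=\sum_{j=1}^n\max\{x_j-t,0\}.$$

## III. Problem Formulation

Let $\mathbf b,\mathbf c\in\mathbb N^n$ and $\mathbf r\in\mathbb N^m$. We assume $r_i\le n$ for all $i$, since otherwise no $m\times n$ (0,1)-matrix has row sums $\mathbf r$. We identify a matrix with the supports $T_1,\dots,T_m\subseteq\underline n$ of its rows, so that its column sum vector is $\sum_i\mathbf 1_{T_i}$. The two problems of [3] are

$$\text{minimize}_\prec\quad\mathbf c-\sum_{i=1}^m\mathbf 1_{T_i}\qquad\text{subject to}\quad|T_i|=r_i\ (i\in\underline m),\quad\sum_{i=1}^m\mathbf 1_{T_i}\le\mathbf c,\tag{2}$$

$$\text{minimize}_\prec\quad\mathbf b+\sum_{i=1}^m\mathbf 1_{T_i}\qquad\text{subject to}\quad|T_i|=r_i\ (i\in\underline m).\tag{3}$$

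In the charging application, $T_i$ is the set of time slots given to vehicle $i$, while $\mathbf c$ is the supply and $\mathbf b$ is the base load.

Let $\mathcal V^\ominus$ and $\mathcal V^\oplus$ be the sets of objective values of feasible matrices in (2) and (3). Their minimal elements are the *optimal objective values*. Replacing each vector by its nonincreasing rearrangement gives the sets $\mathcal V^\ominus_\downarrow$ and $\mathcal V^\oplus_\downarrow$. In Theorems 1–4, the statements about Problem (2) assume that it is feasible.

## IV. Uniqueness of Optimal Objective Values

The first theorem, proved in Appendix B, says that incomparable optima do not occur.

**Theorem 1.** *In each of $\mathcal V^\ominus$ and $\mathcal V^\oplus$, every minimal element is least, and any two minimal elements are rearrangements of each other.*

A rearrangement of an optimal value may be unattainable. The next theorem, proved in Appendix C, shows that sorted data admit a sorted optimum.

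**Theorem 2.** *Each of $\mathcal V^\ominus_\downarrow$ and $\mathcal V^\oplus_\downarrow$ has a least element. If $\mathbf c$, respectively $\mathbf b$, is nonincreasing, then this element is an optimal objective value of Problem (2), respectively Problem (3).*

## V. "Peak-Shaving" and "Valley-Filling" Solutions

Call $S\subseteq\underline n$ a *peak set* of $\mathbf x$ if $x_p\ge x_q$ whenever $p\in S$ and $q\notin S$. The algorithms of [3] can then be stated as follows.

> **Algorithm 1 (peak shaving).** Start from $\mathbf g^{(0)}=\mathbf c$. For $i=1,\dots,m$, choose a peak set $S_i$ of $\mathbf g^{(i-1)}$ of size $r_i$, and put $\mathbf g^{(i)}=\mathbf g^{(i-1)}-\mathbf 1_{S_i}$. Return the rows $S_1,\dots,S_m$ and the value $\mathbf g^{(m)}$.

> **Algorithm 2 (valley filling).** Start from $\mathbf b$. For $i=1,\dots,m$, choose a set $S_i$ of positions of $r_i$ smallest elements of the current vector, and add $\mathbf 1_{S_i}$. Return the rows $S_1,\dots,S_m$ and the final vector.

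Algorithm 1 makes sense from any starting vector $\mathbf d\in\mathbb Z^n$. We call a sequence $S_1,\dots,S_m$ that it can produce a *run from $\mathbf d$*, with *output* $\mathbf d-\sum_i\mathbf 1_{S_i}$. Algorithm 2 is exactly a run from $-\mathbf b$ with the output negated.

**Theorem 3.** *For any $\mathbf b,\mathbf c\in\mathbb N^n$, and however ties are broken, Algorithms 1 and 2 return optimal matrices for Problems (2) and (3), respectively. Both can be implemented in $\mathcal O(mn)$ time.*

**Corollary 1.** *Problem (2) is feasible if and only if the output of Algorithm 1 is nonnegative.*

Both statements are proved in Appendix B. Permuting $\mathbf r$ does not change $\mathcal V^\ominus$ or $\mathcal V^\oplus$, so the rows may be processed in any order.

Different choices at ties can give different optimal values. The following theorem, proved in Appendix D, tells how to obtain each of them.

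**Theorem 4.** *Let $\mathbf v$ be a least element of $\mathcal V^\ominus$. Algorithm 1 returns $\mathbf v$ if it breaks ties in favor of positions $j$ with smaller $v_j$, and resolves any remaining ties arbitrarily. The same holds for $\mathcal V^\oplus$ and Algorithm 2, with larger $v_j$ favored. In particular, under uniformly random tie-breaking, every least element is returned with positive probability.*

**Example 1.** Take $\mathbf c=(7,6,5,4,4)$ and $\mathbf r=(4,4,3,1,1)$, as in [3], and break ties according to $\mathbf v=(2,3,2,3,3)$.

| $i$ | $r_i$ | $\mathbf g^{(i)}$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | $E_6$ |
|---|---|---|---|---|---|---|---|
| 0 | | (7,6,5,4,4) | 16 | 11 | 6 | 3 | 1 |
| 1 | 4 | (6,5,4,3,4) | 12 | 7 | 3 | 1 | 0 |
| 2 | 4 | (5,4,3,3,3) | 8 | 3 | 1 | 0 | 0 |
| 3 | 3 | (4,3,2,3,3) | 5 | 1 | 0 | 0 | 0 |
| 4 | 1 | (3,3,2,3,3) | 4 | 0 | 0 | 0 | 0 |
| 5 | 1 | (2,3,2,3,3) | 3 | 0 | 0 | 0 | 0 |

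Each excess is the larger of two numbers: the entry above it minus $r_i$, and the entry above and to its right. The run ends at $\mathbf v$.

## VI. Comparative Analysis and a Consequence

### A. Comparison with Earlier Proofs

The proof in [3] first establishes the Fulkerson–Ryser lemma. It moves two decremented positions to the ends of their blocks of equal elements, distinguishes their relative orders, and settles the hard case by contradiction. The lemma is then iterated within a row and used in separate inductions for Theorems 1 and 3, the second of which also uses the Gale–Ryser theorem. Theorem 4 needs a further argument by repeated $2\times2$ interchanges.

Miller's proof [5] shortens only the first of these steps. It retains the relocation of indices and the case distinction, and it needs an auxiliary lemma on almost concave sequences.

The route through [10] requires identifying the attainable set with the integer points of a base polyhedron, and then applying a local optimality criterion for separable convex minimization. It yields Theorem 1, but the algorithms still need their own analysis.

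In the present proof, a whole row is handled at once by the inequality $|S\cap U|\le\min\{|S|,|U|\}$. Ties play no part in the optimality argument. One induction gives Theorems 1 and 3 for both problems, and Theorem 4 applies its conclusion again from a shifted starting vector.

### B. The Optimal Value in Closed Form

Unrolling the recursion gives the following proposition, proved in Appendix E.

**Proposition 1.** *The output $\mathbf g$ of any run from $\mathbf d\in\mathbb Z^n$ satisfies*

$$E_t(\mathbf g)=\max_{0\le k\le m}\Big\{E_{t+k}(\mathbf d)-\sum_{i=k+1}^m r_{[i]}\Big\}\qquad\text{for all }t\in\mathbb Z.\tag{4}$$

*Consequently, Problem (2) is feasible if and only if*

$$\sum_{i=1}^k r_{[i]}\le\sum_{j=1}^n\min\{c_j,k\}\qquad\text{for all }k\in\underline m.\tag{5}$$

Formula (4) is a min–max relation of the kind studied in [10]. Condition (5) is that of [3, Proposition 2]. When $\mathbf c$ and $\mathbf r$ have equal sums, it is the Gale–Ryser condition.

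## VII. Conclusions

A peak-shaving step acts on the excesses by the monotone rule $E_t\mapsto\max\{E_t-r,E_{t+1}\}$, and no other row with $r$ ones does better at any threshold. This fact accounts for the essential uniqueness of the optimum, the correctness of both algorithms, the reachability of all optimal values, and the feasibility criterion.

## Appendix

### A. Useful Lemmas

The first lemma is the count on which all the proofs rest.

**Lemma 1.** *For $\mathbf x\in\mathbb Z^n$, $S\subseteq\underline n$, and $t\in\mathbb Z$,*

$$E_t(\mathbf x-\mathbf 1_S)=E_t(\mathbf x)-|S\cap U_t(\mathbf x)|\ \ge\ \max\{E_t(\mathbf x)-|S|,\ E_{t+1}(\mathbf x)\}.\tag{6}$$

*Equality holds if $S$ is a peak set of $\mathbf x$.*

*Proof.* Write $U=U_t(\mathbf x)$. Lowering $x_j$ by one lowers $\max\{x_j-t,0\}$ by one if $j\in U$, and leaves it unchanged otherwise. This proves the identity. Its case $S=\underline n$ reads $E_{t+1}(\mathbf x)=E_t(\mathbf x)-|U|$.

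The inequality therefore says that $|S\cap U|\le\min\{|S|,|U|\}$, which is tight when one set contains the other. This is so for a peak set, because $p\in S\setminus U$ and $q\in U\setminus S$ would give $x_p\le t<x_q$. ∎

**Lemma 2.** *Let $\mathbf g$ be the output of a run from $\mathbf d\in\mathbb Z^n$. Let $\mathbf w=\mathbf d-\sum_{i=1}^m\mathbf 1_{T_i}$, where the $T_i\subseteq\underline n$ are any sets with $|T_i|=r_i$. Then $E_t(\mathbf g)\le E_t(\mathbf w)$ for all $t\in\mathbb Z$, and $\mathbf g\prec\mathbf w$.*

*Proof.* Let $\mathbf g^{(i)}$ and $\mathbf w^{(i)}$ be the two vectors after $i$ rows, so that $\mathbf g^{(0)}=\mathbf w^{(0)}=\mathbf d$. If $E_t(\mathbf g^{(i-1)})\le E_t(\mathbf w^{(i-1)})$ for all $t$, then Lemma 1 gives, for all $t$,

$$
\begin{aligned}
E_t(\mathbf g^{(i)})&=\max\{E_t(\mathbf g^{(i-1)})-r_i,\ E_{t+1}(\mathbf g^{(i-1)})\}\\
&\le\max\{E_t(\mathbf w^{(i-1)})-r_i,\ E_{t+1}(\mathbf w^{(i-1)})\}\ \le\ E_t(\mathbf w^{(i)}).
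\end{aligned}
$$

The first claim follows by induction. For $k\in\underline n$, the choice $t=w_{[k]}$ now gives

$$\sum_{j\le k}g_{[j]}\ \le\ kt+E_t(\mathbf g)\ \le\ kt+E_t(\mathbf w)\ =\ \sum_{j\le k}w_{[j]}.$$

Since $\mathbf g$ and $\mathbf w$ have the same sum, $\mathbf g\prec\mathbf w$. ∎

### B. Proof of Theorems 1 and 3 and Corollary 1

Let $\mathbf g$ be an output of Algorithm 1. By Lemma 2, $\mathbf g\prec\mathbf w$ for every $\mathbf w\in\mathcal V^\ominus$. If Problem (2) is feasible, then such a $\mathbf w$ exists and is nonnegative, so $\mathbf g\ge\mathbf 0$ by (1). Conversely, $\mathbf g\ge\mathbf 0$ says that the returned matrix is feasible. This proves Corollary 1, and shows that $\mathbf g$ is a least element of $\mathcal V^\ominus$ whenever that set is nonempty.

Lemma 2 with $\mathbf d=-\mathbf b$, followed by the change of sign in (1), shows that every output of Algorithm 2 is a least element of $\mathcal V^\oplus$.

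In either problem, a minimal element $\mathbf v$ majorizes the output, and hence is a rearrangement of it. Thus $\mathbf v$ is least, and all minimal elements are rearrangements of each other.

For the running time, the element of any prescribed rank among $n$ numbers can be found in $\mathcal O(n)$ time [12]. One scan then finds the elements above it, below it, and tied with it. Each of the $m$ rows therefore takes $\mathcal O(n)$ time. ∎

### C. Proof of Theorem 2

If $\mathbf g$ is least in $\mathcal V^\ominus$ or $\mathcal V^\oplus$, then $\mathbf g^\downarrow$ is least in the corresponding sorted set.

Suppose the starting vector is nonincreasing. Break ties toward larger indices in Algorithm 1 and toward smaller indices in Algorithm 2. A step cannot reverse a strict inequality between two elements, since their difference changes by at most one. The tie rule keeps equal elements in nonincreasing order. Hence the output $\mathbf g$, which is least by Appendix B, equals $\mathbf g^\downarrow$. ∎

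### D. Proof of Theorem 4

Take $\mathbf d=\mathbf c$ for Problem (2). For Problem (3), take $\mathbf d=-\mathbf b$ and replace $\mathbf v$ by $-\mathbf v$. In both cases $\mathbf v=\mathbf d-\sum_i\mathbf 1_{T_i}$ with $|T_i|=r_i$, and the stated rule gives a run $S_1,\dots,S_m$ from $\mathbf d$ that favors smaller $v_j$ at ties. By Appendix B, its output $\mathbf g$ is a rearrangement of $\mathbf v$.

Fix $t\in\mathbb Z$ and put $J=U_t(\mathbf v)$. We claim that $S_1,\dots,S_m$ is also a run from $\mathbf d-\mathbf 1_J$. Let $p\in S_i$ and $q\notin S_i$. Either $g^{(i-1)}_p\ge g^{(i-1)}_q+1$, or these two elements are equal and $v_p\le v_q$, in which case $p\in J$ implies $q\in J$. Either way, the $p$th element of $\mathbf g^{(i-1)}-\mathbf 1_J$ is at least the $q$th, which proves the claim.

Lemma 2, applied from $\mathbf d-\mathbf 1_J$, gives $E_t(\mathbf g-\mathbf 1_J)\le E_t(\mathbf v-\mathbf 1_J)$. By the identity in (6), this reads

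$$E_t(\mathbf g)-|J\cap U_t(\mathbf g)|\ \le\ E_t(\mathbf v)-|J|.$$

Since $E_t(\mathbf g)=E_t(\mathbf v)$, we obtain $U_t(\mathbf v)=J\subseteq U_t(\mathbf g)$. This holds for every $t$, so $\mathbf v\le\mathbf g$. The two vectors have the same sum, and therefore $\mathbf g=\mathbf v$.

Under uniformly random tie-breaking, each of the $m$ choices in this run has positive probability, and so does the whole run. ∎

### E. Proof of Proposition 1

Apply the equality case of (6) to all $m$ rows, and let $I$ record the rows at which the second term of the maximum is taken. This gives

$$E_t(\mathbf g)=\max_{I\subseteq\underline m}\Big\{E_{t+|I|}(\mathbf d)-\sum_{i\notin I}r_i\Big\}.$$

Among sets of size $k$, the best $I$ indexes the $k$ largest row sums, which proves (4).

Now take $\mathbf d=\mathbf c$. By Corollary 1, feasibility is equivalent to $\mathbf g\ge\mathbf 0$, that is, to

$$E_0(\mathbf g)\le\sum_jg_j=\sum_jc_j-\sum_ir_i.$$

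Substituting (4) and using $\sum_jc_j-E_k(\mathbf c)=\sum_j\min\{c_j,k\}$ turns this into (5), the case $k=0$ being trivial. ∎
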